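# Adaptive Concentration of Greedy Trees, with Application to Unbalanced Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager and Walther showed that, with $n$ observations, $d$ features and minimum leaf size $k$, the leaf averages of all balanced trees are within order $\sqrt{\log(n)\log(d)/k}$ of their population values, and that some tree attains this rate. We ask whether an algorithm like CART can ever find such a tree. It cannot, provided it compares the features one at a time with a finite-valued label. This covers CART for classification, and CART for regression with splits chosen from rounded responses. Assuming only that the class-conditional densities are bounded above and below, we obtain a bound with leading term $\sqrt{(\log n+\log d)/k}$. When the features form small conditionally independent blocks, balance can be dropped altogether, and the rate is $\log(n/k)\sqrt{\log(nd)/k}$. This applies to Breiman's classification forests with polylogarithmic leaf size, bootstrap included, whereas general unbalanced trees can have error of order one with $k\asymp\sqrt n$. Both rates are optimal for this class of algorithms.

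## 1. Introduction

Decision trees [Breiman et al., 1984] and random forests [Breiman, 2001] use the same observations to choose their leaves and to estimate the mean response in them. Wager and Walther [2015] measured the cost of this reuse by the largest gap between a leaf's sample average and its population average. For trees with balanced splits and at least $k$ observations per leaf, they bounded the gap in high dimensions by a multiple of $\sqrt{\log(n)\log(d)/k}$, and they proved a matching lower bound.

The leaf that attains their lower bound is the worst of $d^{\Theta(\log n)}$ candidates. CART examines only polynomially many. It does choose these candidates adaptively, so a union bound over the examined ones is not valid. Still, the contrast suggests a question: *is the product of logarithms a cost of adaptivity, or only a cost of exhaustive search?* One can ask the same about the balance condition, which standard software does not impose.

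**Theoretical framework.** At each node, a classification tree sees which values each feature takes in each class. It does not use the information about which values of different features belong to the same observation. We call any algorithm with this limitation *marginal*, and we do not otherwise restrict its splitting criterion or its running time. Tan, Klusowski and Balasubramanian [2024] used a limitation of this kind to show that greedy trees miss interactions in the signal. We show that it also stops them from exploiting interactions in the noise, and that interactions account for almost all of the noise in a leaf defined by many features.

**Main results.** For balanced marginal trees, Theorem 1 replaces $\log(n)\log(d)$ by $\log n+\log d$. The signal need not be sparse or smooth, and the features may be dependent. If $d$ is polynomial in $n$, this is the rate of a tree grown without looking at the responses.

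Under a block independence condition, Theorem 3 removes the balance requirement at the price of a factor $\log(n/k)$. The gain over uniform bounds is then polynomial. For $k\asymp\sqrt n$ and $d=n^2$, a marginal tree has error $n^{-1/4}$ up to logarithms, while some other tree has error of order one.

**Outline.** Section 2 states the balanced result and compares it with earlier work. Section 3 treats unbalanced trees and forests. Section 4 develops the tools behind Theorem 1, and Section 5 gives lower bounds. The remaining proofs are in the appendix.

## 2. Adaptive Concentration of Marginal Trees

We observe $n\ge2$ independent copies of $(X,Y,Z)$, where $X\in(0,1]^d$, $|Y|\le M$, and the *label* $Z$ takes $K$ values. The splitting rule sees $Z$, and the leaves average $Y$. In classification, $Y$ is a function of $Z$, such as a class indicator. In regression, $Z$ can be a rounded version of $Y$.

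### 2.1. Recursive Partitioning from One-Way Tables

A *box* is a product of half-open intervals. A tree starts from $(0,1]^d$ and repeatedly divides a leaf $\nu$ into $\nu\cap\{x_a\le\tau\}$ and $\nu\cap\{x_a>\tau\}$. Let $\#\nu$ be the number of observations in $\nu$, and put
$$\bar Y_\nu=\frac1{\#\nu}\sum_{X_i\in\nu}Y_i,\qquad Y^*_\nu=\mathbb E[Y\mid X\in\nu].$$
The fitted tree $T$ and the partition-optimal tree $T^*$ take the values $\bar Y_L$ and $Y^*_L$ on each leaf $L$.

**Definition 1** (Valid tree). Let $0\le\alpha\le1/2$ and $k\ge1$. Following Wager and Walther, a tree is *$\{\alpha,k\}$-valid* if every child $\nu'$ of a node $\nu$ has $\#\nu'\ge\max\{k,\alpha\,\#\nu\}$. We allow $\alpha=0$, which imposes no balance.

**Definition 2** (Marginal tree). The *tables* of a box $\nu$ are the $dK$ unordered lists $\{X_{ia}:X_i\in\nu,\ Z_i=z\}$. A tree is *marginal* if it is grown one split at a time, and each decision (whether to stop, which leaf to split, and where) is a measurable function of an independent random seed and the tables of the nodes created so far.

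CART with any impurity criterion computed from $Z$ is marginal, with or without random selection of candidate features. So is the peeling phase of PRIM [Friedman and Fisher, 1999]. Our bounds hold at all nodes, so they survive any form of pruning.

### 2.2. An Additive Concentration Bound

**Assumption 1** (Bounded class densities). Given $Z=z$, the vector $X$ has a density $g_z$ with $\zeta^{-1}\le g_z\le\zeta$ on $(0,1]^d$.

This is the density condition of Wager and Walther, imposed within each class. It follows from theirs whenever $\mathbb P(Z=z\mid X)/\mathbb P(Z=z)$ is bounded away from zero and infinity. Throughout, $0<\delta\le1/2$ and
$$\ell=\log(nd/\delta).$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\alpha>0$. There is a constant $C$, depending only on $\alpha$ and $\zeta$, such that any $\{\alpha,k\}$-valid marginal tree satisfies, with probability at least $1-\delta$,*
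$$|\bar Y_\nu-Y^*_\nu|\le CM\left(\sqrt{\frac{\ell}{\#\nu}}+\frac{K\ell\log n}{\#\nu}\right)\quad\text{for every node }\nu.\tag{1}$$
*In particular, if $k\ge K^2\ell\log^2n$, then on this event*
$$\sup_x|T(x)-T^*(x)|\le 2CM\sqrt{\frac{\log(nd/\delta)}{k}}.\tag{2}$$

For fixed $K$, the second term of (1) is of the order of the *square* of the Wager–Walther rate. Their lower bound (their Theorem 15) uses a response $\pm M$ independent of $X$, polynomial $d$, and $k\asymp\log^3n$. Assumption 1 holds there with $Z=Y$. On those data, the worst valid tree therefore errs by a factor of order at least $\sqrt{\log n}$ more than a marginal tree.

The leading term of (1) does not involve $K$. In regression, the responses can thus be rounded to as many as $\sqrt{k/\ell}/\log n$ levels for the purpose of choosing splits, with no loss in rate. We do not prove a bound for CART run on unrounded continuous responses.

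### 2.3. Greedy Search vs. Uniform Bounds

High-dimensional analyses of CART usually control estimation error uniformly over a class of boxes or trees [Chi et al., 2022; Mazumder and Wang, 2023; Klusowski and Tian, 2024]. The sharpest bound of this type for node averages that we know is Lemma 2.6 of Xu, Cai and Tan [2026]. It needs no density assumption, and it is of order $\sqrt{r\log(nd)/\#\nu}$ for boxes that constrain $r$ features. In high dimensions $r$ can equal the depth of the node. The leading term of (1) has no such factor.

The next result shows how the factor returns as the search widens. Its setting includes the Top-$k$ method of Blanc et al. [2023], restricted to valid splits.

**Corollary 2.** *Under the conditions of Theorem 1, suppose that the valid splits of each node are ranked using its tables. With probability at least $1-\delta$, the bound (1) holds simultaneously for all trees that use one of the $\beta$ top-ranked splits at each node, with $\ell$ replaced by $\ell+\log(n)\log(\beta)$.*

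*Proof.* The depth is at most $s_{\max}=\lceil\log n/\log(1/(1-\alpha))\rceil$. Prescribing one rank for each depth defines a marginal tree, and every node in question belongs to one of these $\beta^{s_{\max}}$ trees. Apply Theorem 1 to each, with $\delta\beta^{-s_{\max}}$ in place of $\delta$. ∎

Bounded $\beta$ preserves the additive rate. Exhaustive search, $\beta=nd$, gives back the product.

Theorem 1 also yields simultaneous post-selection intervals for node means, similar in spirit to those of Berk et al. [2013]. They are valid for each marginal algorithm, though we have not optimized their constants. The conditional methods of Neufeld, Gao and Witten [2022] and Nakamura [2026] are exact, but they treat one selected node or split at a time, under a Gaussian model or a homogeneity null respectively.

## 3. Unbalanced Trees and Random Forests

CART can split very close to the edge of a node, with serious consequences for pointwise accuracy when leaves may be tiny [Cattaneo, Klusowski and Yu, 2025]. We now show that a minimum leaf size is enough to control the estimation error, even though the depth may then be of order $n/k$.

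**Assumption 2** (Independent blocks). The features can be partitioned into blocks $b_1,b_2,\dots$ of size at most $q$ such that $(X_{b_1},Y),X_{b_2},X_{b_3},\dots$ are independent given $Z$.

This includes the usual sparse model, in which the features are independent and $(Y,Z)$ depends on $q$ of them. The algorithm does not need to know the blocks.

To cover resampling, we give observation $i$ a fixed integer weight $w_i\ge0$, where
$$\sum_iw_i=n,\qquad\sum_i2^{w_i}\le4n.\tag{3}$$
In this section, $\#\nu$ and $\bar Y_\nu$ count observations with their weights. Tables are kept for each *class* $\kappa=(z,w)$, meaning the observations with label $z$ and weight $w\ge1$. Write $\bar w=\max_iw_i$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $0\le\alpha\le1/2$ and $k\le n/2$. Set*
$$\Gamma=\log\min\{1/\alpha,\ n/k\},\qquad\varepsilon=\Gamma\sqrt{q\ell/k}.$$
*There are $c_0,C>0$, depending only on $\zeta$ and $K$, such that if $\bar w^2\varepsilon\le c_0$, then any $\{\alpha,k\}$-valid marginal tree satisfies, with probability at least $1-\delta$,*
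$$|\bar Y_\nu-Y^*_\nu|\le CM\varepsilon\quad\text{for every node }\nu.$$

With unit weights the condition on $\varepsilon$ can be dropped, since the error never exceeds $2M$. The dependence on balance is $\log(1/\alpha)$, compared with $\alpha^{-1/2}$ in the Wager–Walther bound.

**Corollary 4.** *Suppose that Assumptions 1 and 2 hold and $Cq\log^6(n)\log(nd)\le k\le n/2$. Let $H$ be the average of any number of $\{0,k\}$-valid marginal trees, each grown and fitted on its own bootstrap sample. Let $H^*$ be the average of the corresponding partition-optimal trees. With probability at least $1-C/\sqrt n$,*
$$\sup_x|H(x)-H^*(x)|\le CM\log(n/k)\sqrt{\frac{q\log(nd)}k}.$$

This applies to the class probabilities of Breiman's forest with minimum leaf size $k$. It requires neither balance nor a holdout sample. Like all our results, it concerns estimation error, and says nothing about the approximation error of $H^*$. We do not know whether Assumption 2 can be removed.

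### 3.1. Proof Sketch

By Lemma 7 below, we may confine the thresholds to a fixed finite grid. Let $\nu_b$ be the projection of $\nu$ on block $b$. The *$(b,\kappa)$-table* of $\nu$ is the set of vectors $X_{ib}$ of the class-$\kappa$ observations in $\nu$. A split outside block $b$ only thins this table at random. As a result, every table in the tree behaves like a fresh sample, however deep its node is.

**Lemma 5.** *Under Assumptions 1 and 2, fix a block $b$, a class $\kappa=(z,w)$, a box $J$ in the coordinates of $b$, and a measurable family $\mathcal B$ of finite subsets of $J$. Suppose that an i.i.d. sample of any fixed size from the law of $X_b$ given $\{Z=z,\,X_b\in J\}$ lies in $\mathcal B$ with probability at most $p_0$. For a valid marginal tree with grid thresholds, the probability that some node with $\nu_b=J$ has its $(b,\kappa)$-table in $\mathcal B$ is at most $2n^3p_0$.*

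A split that takes a node from size $v$ to size $v'$ therefore adds a relative error of about $\sqrt{q\ell\,(1/v'-1/v)}$. The next lemma sums these errors along a path.

**Lemma 6.** *Let $n=v_0>\dots>v_s\ge ck$ satisfy $v_j-v_{j+1}\ge c\max\{k,\alpha v_j\}$. Then, with $C$ depending only on $c$,*
$$\sum_{j<s}\sqrt{\frac1{v_{j+1}}-\frac1{v_j}}\le\frac{C\Gamma}{\sqrt k},\qquad\sum_{j<s}\frac1{v_{j+1}}\le\frac{C\Gamma}k.$$

Appendix B combines the two lemmas by induction on depth.

## 4. Theoretical Development

We return to unit weights and assume only Assumption 1. The argument of Section 3 is now unavailable, because a split on one feature can bias all the other tables. Instead, we write the error of a node as a sum of interactions whose sizes decay geometrically. The $r$th interaction is hidden from the algorithm at a certain ancestor, and from that ancestor it can be specified with $O(r^2\ell)$ bits. The geometric decay absorbs this polynomial growth.

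### 4.1. Notation

Write $\lambda$ for Lebesgue measure, $\mu$ for the law of $X$, and $\eta(x,z)=\mathbb E[Y\mid X=x,Z=z]$. Constants $c,C$ may change from line to line. Set $G=\lceil\zeta dn^2/\delta\rceil$, so that $\log G\le C\ell$. A *grid tree* has all its thresholds in $G^{-1}\mathbb Z$.

**Lemma 7.** *For every valid marginal tree there is a valid marginal grid tree such that, with probability at least $1-\delta/2$, each node $\nu$ of the first has a counterpart $\nu'$ in the second that contains the same observations and satisfies $|Y^*_\nu-Y^*_{\nu'}|\le2M/(n^2\mu(\nu'))$.*

The proofs of Theorems 1 and 3 show that $\mu(\nu')\ge c/n$ at every node where the claimed bound is not trivial. Passing to the grid then costs only $CM/n$. It therefore suffices to prove both theorems for grid trees, with failure probability $\delta/2$.

A *path* is a sequence of boxes $\nu_0=(0,1]^d,\nu_1,\dots,\nu_s$, each obtained from the previous one by a grid split. For a fixed box $\nu$, let $\mathcal F^0_\nu$ be the $\sigma$-field generated by the seed, the labels, the index set $\{i:X_i\in\nu\}$, and the $X_i$ that lie outside $\nu$. Let $\mathcal F_\nu$ be generated by $\mathcal F_\nu^0$ and the tables of $\nu$.

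**Lemma 8.** *The event that a marginal grid tree contains a given path $\nu_0,\dots,\nu_s$ belongs to $\mathcal F_{\nu_{s-1}}$. The event $E_\nu$ that $\nu$ is a node belongs to $\mathcal F_\nu$, and $\sum_\nu\mathbb P(E_\nu)\le2n$ for a valid tree.*

### 4.2. Concentration of Interactions Given the Tables

For a family $h=(h_z)$ of bounded functions, let $\|h\|_p=\max_z\|h_z\|_{L^p(\lambda)}$ and
$$\mathbb S(h)=\sum_{i=1}^n\frac{h_{Z_i}(X_i)}{g_{Z_i}(X_i)}.$$
We call $h$ an *interaction in $\nu$ along $a$* if each $h_z$ vanishes outside $\nu$ and
$$\int h_z(x_a,x_{-a})\,dx_a=0\ \text{ for all }x_{-a},\qquad\int h_z(x_a,x_{-a})\,dx_{-a}=0\ \text{ for all }x_a.\tag{4}$$
Dividing by $g_z$ in $\mathbb S$ lets us define interactions through Lebesgue measure, although the features are dependent.

**Lemma 9.** *Let $h$ be an interaction in $\nu$ along $a$, and let $t\ge1$. There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le(K+2)e^{-t}$ such that, for all $E\in\mathcal F_\nu$ and $y\ge1$,*
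$$\mathbb P\Big(E\cap\mathcal A\cap\big\{|\mathbb S(h)|>C\sqrt{ny}\,\|h\|_2+C(Kt+y)\|h\|_\infty\big\}\Big)\le2e^{-y}\,\mathbb P(E).$$
*The constant $C$ depends only on $\zeta$.*

The factor $\mathbb P(E)$ is essential. By Lemma 8, it allows us to sum over all boxes $\nu$ at a cost of only $2n$.

The proof exchanges one coordinate within pairs of observations, and then averages over pairings as in Hoeffding [1963]. Kim, Balakrishnan and Wasserman [2022] combine these two devices for uniform permutations. Swaps with density-ratio odds appear in Berrett et al. [2020]. Harchaoui, Liu and Pal [2024] give related asymptotic expansions for conditional means given two empirical marginals.

### 4.3. Decomposing a Node into Interactions

Call a path *$\rho$-regular* if $\lambda(\nu_{j+1})\le\rho\lambda(\nu_j)$ for all $j$. Walk along such a path from its last box to the root, and let $a_1,\dots,a_R$ be the distinct splitting variables in the order in which they are met. Let $B_0$ be the last box, and let $B_r$ be the deepest box that is split on $a_r$. Thus $B_0\subset B_1\subset\dots\subset B_R$.

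For a function supported on $B_r$, let $A_r$ average over $x_{a_r}$ within $B_r$, and let $A_r'$ average over all the other coordinates within $B_r$. Both averages are set to zero outside $B_r$. Given $u_0=(u_{0,z})$ supported on $B_0$, define
$$h_r=(I-A_r)(I-A_r')\,u_{r-1},\qquad u_r=u_{r-1}-h_r.\tag{5}$$

**Lemma 10.** *Each $h_r$ is an interaction in $B_r$ along $a_r$. If the path is $\rho$-regular with $\rho<1$, then for $p\in\{2,\infty\}$ and $C$ depending only on $\rho$,*
$$\|h_r\|_p+\|u_r\|_p\le C\rho^{r/3}\|u_0\|_p.$$

### 4.4. Proof of Theorem 1

We may assume $K\le n$, since (1) is otherwise trivial. Let $\mathcal P$ be the set of paths of length at most $s_{\max}$, so that $|\mathcal P|\le(2dG+1)^{s_{\max}}$. Take $t=C\ell\log n$ large enough that
$$(n+2)\,s_{\max}|\mathcal P|\,e^{-t}\le\delta/10.$$

*Step 1: regularity.* By Chernoff's bound, with probability at least $1-\delta/10$, every box $B$ that ends a path in $\mathcal P$ satisfies
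$$n\mu(B)/2-t\le\#B\le2n\mu(B)+t.$$
The bound (1) is trivial if $\#\nu<2t/\alpha$, so consider a larger node $\nu$. Every box $B$ on its path, and every sibling of such a box, has $\#B\ge2t$. Hence $\#B/4\le n\mu(B)\le4\,\#B$. By validity and Assumption 1, each sibling takes at least a fraction $\alpha/(16\zeta^2)$ of its parent's volume. The path is therefore $\rho$-regular with $\rho=1-\alpha/(16\zeta^2)$, and $n\lambda(\nu)\le4\zeta\,\#\nu$.

*Step 2: decomposition.* For each $\rho$-regular path in $\mathcal P$, apply (5) to
$$u_{0,z}(x)=g_z(x)\big(\eta(x,z)-Y^*_{B_0}\big)\mathbf 1_{B_0}(x).$$
Then $\|u_0\|_\infty\le2M\zeta$ and $\|u_0\|_2\le2M\zeta\sqrt{\lambda(B_0)}$, and
$$\sum_{X_i\in B_0}\big(\eta(X_i,Z_i)-Y^*_{B_0}\big)=\mathbb S(u_0)=\sum_{r=1}^R\mathbb S(h_r)+\mathbb S(u_R).\tag{6}$$
For a fixed path, $\mathbb S(u_0)$ and each $\mathbb S(h_r)$ have mean zero. Hence so does $\mathbb S(u_R)$.

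*Step 3: counting.* The functions $h_r$ and $u_r$ are determined by the *signature* $(a_1,\dots,a_r;B_0,\dots,B_r)$. These boxes differ from one another only in the coordinates $a_1,\dots,a_r$. So at most $d^rG^{2r^2}\le e^{C_1r^2\ell}$ signatures of length $r$ share a given $B_r$.

Apply Lemma 9 to each signature, with $E=E_{B_r}$ and $y=y_r=C_2(r+1)^2\ell$. There are at most $s_{\max}|\mathcal P|$ signatures, so all the events $\mathcal A$ hold with probability at least $1-\delta/10$. By Lemma 8, the other failure probabilities sum to at most
$$\sum_{r\ge1}2e^{C_1r^2\ell-y_r}\sum_B\mathbb P(E_B)\le\delta/10$$
if $C_2$ is large enough. Outside these failures, every signature whose $B_r$ is a node satisfies
$$|\mathbb S(h_r)|\le C\sqrt{ny_r}\,\|h_r\|_2+C(Kt+y_r)\|h_r\|_\infty.\tag{7}$$

The box $B_R$ differs from the root only in the coordinates $a_1,\dots,a_R$. For each $R\ge0$, there are thus at most $d^RG^{2R(R+1)}$ possible final terms $u_R$. The summands of $\mathbb S(u_R)$ are bounded by $\zeta\|u_R\|_\infty$ and have variance at most $\zeta\|u_R\|_2^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/10$ all final terms also satisfy (7), with $(u_R,y_R)$ in place of $(h_r,y_r)$.

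*Step 4: summation.* Take a node $\nu$ as in Step 1. All the boxes $B_r$ on its path are nodes. Then (6), (7) and Lemma 10 give
$$|\mathbb S(u_0)|\le CM\sum_{r\ge0}\rho^{r/3}\Big((r+1)\sqrt{n\lambda(\nu)\ell}+Kt+(r+1)^2\ell\Big)\le CM\big(\sqrt{\ell\,\#\nu}+K\ell\log n\big).$$

Finally, condition on the seed and all the $(X_i,Z_i)$. The tree is then fixed, and the variables $Y_i-\eta(X_i,Z_i)$ are independent and centered. By Hoeffding's inequality, with probability at least $1-\delta/10$ their sum over each of the at most $2n$ nodes is bounded in absolute value by $CM\sqrt{\ell\,\#\nu}$. Adding the two bounds and dividing by $\#\nu$ proves (1). ∎

## 5. Lower Bounds

In the *null model*, $X$ is uniform and $Y=Z$ is an independent fair sign. Assumptions 1 and 2 hold with $\zeta=q=1$, and $T^*=0$. We use unit weights.

**Theorem 11.** *In the null model, let $d\ge n^2$, $\log d\le k\le n/4$ and $0\le\alpha\le1/4$. There is an $\{\alpha,k\}$-valid marginal tree such that, with probability tending to one as $n\to\infty$,*
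$$\sup_x|T(x)-T^*(x)|\ge c\min\Big\{1,\ \Gamma\sqrt{\log(d)/k}\Big\},$$
*where $c>0$ is universal.*

Thus Theorem 3 has the right dependence on $n$, $d$, $k$ and $\alpha$ in this range. Fixing $\alpha$ shows that (2) is optimal too. The tree in the proof uses PRIM-style peeling, and we do not claim that CART itself incurs the factor $\Gamma$.

The last result shows that Theorem 3 cannot be obtained from any bound that is uniform over valid trees.

**Proposition 12.** *In the null model, let $d\ge n^2$, $k\to\infty$ and $k\le\sqrt n/10$. With probability tending to one, some $\{0,k\}$-valid tree has $\sup_x|T(x)-T^*(x)|=1$.*

The tree we construct becomes marginal if the label is enlarged to $(Y,\mathbf 1\{X\in S\})$, where $S$ is a thin slab. That label satisfies Assumption 2 but violates Assumption 1. The tree is also marginal for the label $(Y,U)$ with $U$ independent and uniform, since the tables then determine the data. Hence neither Assumption 1 nor the finiteness of the label can simply be deleted from Theorem 3.

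## Appendix A. Interactions and Tables

### A.1. Proof of Lemma 7

The probability that two observations share a grid cell in some coordinate is at most $d\binom n2\zeta/G\le\delta/2$. This event can be read from the root tables, and when it occurs the grid tree makes no splits.

Otherwise, simulate the original algorithm, and move each threshold to an endpoint of its grid cell. The cell holds at most one observation, so one of its endpoints divides the observations as the original threshold does. Corresponding nodes then have the same tables, so the new tree is valid and marginal. Each face moves by at most $1/G$, whence $\mu(\nu\triangle\nu')\le2\zeta d/G\le n^{-2}$. Finally,
$$\mu(\nu')\,|Y^*_{\nu'}-Y^*_\nu|=\big|\mathbb E\big[(\mathbf 1_{\nu'}-\mathbf 1_\nu)(X)\,(Y-Y^*_\nu)\big]\big|\le2M\mu(\nu\triangle\nu').\qquad∎$$

### A.2. Proof of Lemma 8

Run the algorithm until it stops, completes the path, or splits some $\nu_j$ with $j<s$ differently from the path. Every node consulted up to then is one of $\nu_0,\dots,\nu_{s-1}$ or is disjoint from $\nu_{s-1}$. The tables of all such nodes are $\mathcal F_{\nu_{s-1}}$-measurable, which proves the first claim.

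Since $\nu'\subset\nu$ implies $\mathcal F_\nu\subset\mathcal F_{\nu'}$, the second claim follows by taking a union over paths. A valid tree has fewer than $2n$ nodes, which gives the third. ∎

### A.3. Proof of Lemma 9

We use the following inequality of Arcones and Giné [1993, Proposition 2.3]. Let $F^\circ$ be a bounded symmetric kernel with $\mathbb EF^\circ(x,\xi)=0$ for all $x$. Let $\overline{F^\circ}$ be its average over the distinct pairs among $m\ge2$ independent copies of $\xi$. Then, for universal constants $c_1,c_2>0$,
$$\mathbb P\big(m\,|\overline{F^\circ}|>t\|F^\circ\|_\infty\big)\le c_1e^{-c_2t}.\tag{8}$$

Normalize so that $\|h\|_\infty=1$. Put $V=\lambda(\nu)$ and $p_z=\int_\nu g_z$. Given $\mathcal F^0_\nu$, the observations in $\nu$ are independent, and the $m_z$ of them with label $z$ have density $g_z/p_z\le\zeta^2/V$ on $\nu$.

*One swap.* For $x,x'\in\nu$, let $\tilde x,\tilde x'$ be the points obtained by exchanging their $a$th coordinates. Define the symmetric kernels
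$$\Delta_z(x,x')=h_z(x)+h_z(x')-h_z(\tilde x)-h_z(\tilde x'),\qquad F_z(x,x')=\frac{p_z}V\,\frac{\Delta_z(x,x')}{g_z(x)g_z(x')}.$$
The swap is an involution of $\nu\times\nu$ that preserves Lebesgue measure and reverses the sign of $\Delta_z$.

Take two observations with label $z$, and condition on their orbit under the swap. The two states have probabilities proportional to $g_z(x)g_z(x')$ and $g_z(\tilde x)g_z(\tilde x')$. So $F_z$ has conditional mean zero. Moreover $|F_z|\le\zeta^3|\Delta_z|$, and $|\Delta_z|$ is constant on the orbit. Hoeffding's lemma gives, for every real $\theta$,
$$\mathbb E\big[\exp(\theta F_z-\theta^2\zeta^6\Delta_z^2/2)\,\big|\,\text{orbit}\big]\le1.$$

*Averaging over matchings.* For each label, fix a maximal matching of the indices in $\nu$. Condition on $\mathcal F^0_\nu$, the orbits of the matched pairs, and the unmatched observations. This information determines the tables of $\nu$, and it leaves the pairs independent. The product of the exponentials above therefore has conditional mean at most one given $\mathcal F_\nu$.

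Average the exponent over all choices of matchings. By Jensen's inequality,
$$\mathbb E\big[e^{\theta U-\theta^2\zeta^6Q/2}\,\big|\,\mathcal F_\nu\big]\le1,\qquad U=\sum_z\Big\lfloor\frac{m_z}2\Big\rfloor\overline{F_z},\quad Q=\sum_z\Big\lfloor\frac{m_z}2\Big\rfloor\overline{\Delta_z^2}.$$
Here bars denote averages over all pairs in $\nu$ with label $z$, and labels with $m_z\le1$ are omitted. Optimizing over $\theta$ gives, for any constant $v>0$,
$$\mathbb P\big(E\cap\{Q\le v\}\cap\{|U|>\zeta^3\sqrt{2vy}\}\big)\le2e^{-y}\,\mathbb P(E).\tag{9}$$

*Bounding $Q$.* We have $\Delta_z^2\le16$ and $\mathbb E[\Delta_z^2\mid\mathcal F^0_\nu]\le16\zeta^4\|h\|_2^2/V$. Use $e^x\le1+2x$ on $[0,1]$ and average over matchings again. This yields
$$\mathbb E[e^{Q/16}\mid\mathcal F_\nu^0]\le\exp\big(\zeta^4\,\#\nu\,\|h\|_2^2/V\big).$$
Also $\#\nu\le2\zeta nV+t$ with probability at least $1-e^{-t}$, and $\|h\|_2^2\le V$. Hence $Q\le v:=C(n\|h\|_2^2+t)$ with probability at least $1-2e^{-t}$.

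*Linearizing $U$.* Put $f_z=h_z/g_z$. By (4), the last three terms of $\Delta_z$ integrate to zero in $x'$, so
$$\int_\nu F_z(x,x')\,\frac{g_z(x')}{p_z}\,dx'=\frac1{Vg_z(x)}\int_\nu\Delta_z(x,x')\,dx'=f_z(x).$$
The function $f_z$ has mean zero under $g_z/p_z$. Thus $F^\circ_z(x,x')=F_z(x,x')-f_z(x)-f_z(x')$ is bounded by $C$ and satisfies the hypothesis of (8).

For $m_z\ge2$,
$$\Big\lfloor\frac{m_z}2\Big\rfloor\overline{F_z}=\frac{2\lfloor m_z/2\rfloor}{m_z}\sum_{Z_i=z}f_z(X_i)+\Big\lfloor\frac{m_z}2\Big\rfloor\overline{F_z^\circ}.$$
Since $|f_z|\le\zeta$, the first term is within $\zeta$ of $\sum_{Z_i=z}f_z(X_i)$. For $m_z\le1$, that sum is itself at most $\zeta$ in absolute value. Applying (8) to each label gives $|U-\mathbb S(h)|\le CKt$ with probability at least $1-Ke^{-t}$.

Let $\mathcal A$ be the event on which this bound and $Q\le v$ both hold. The lemma follows from (9) and $\sqrt{ty}\le t+y$. ∎

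### A.4. Proof of Lemma 10

We work with one label at a time. The operators $A_r$ and $A_r'$ are commuting orthogonal projections on $L^2(B_r)$. Hence $A_rh_r=A_r'h_r=0$, which is (4).

By (4), all one-dimensional Lebesgue marginals of an interaction vanish. So $u_{r-1}$ has the same one-dimensional marginals as $u_0$, and $A_r'u_{r-1}=A_r'u_0$. It follows that
$$u_r=A_ru_{r-1}+(I-A_r)A_r'u_0,$$
and the two terms are orthogonal.

Suppose that a function vanishes outside a fraction $\theta$ of the domain over which it is averaged. Averaging then multiplies its supremum norm by at most $\theta$. By Cauchy–Schwarz, the same holds for its squared $L^2$ norm.

For $A_ru_{r-1}$ we can take $\theta=\rho$, because $u_{r-1}$ is supported in the child of $B_r$ on the path. For $A_r'u_0$ we can take $\theta=\rho^{r-1}$, because each of the sides $a_1,\dots,a_{r-1}$ is cut between $B_r$ and $B_0$.

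Consequently, both $x_r=\|u_r\|_\infty/\|u_0\|_\infty$ and $x_r=\|u_r\|_2^2/\|u_0\|_2^2$ satisfy $x_r\le\rho x_{r-1}+2\rho^{r-1}$. Thus $x_r\le(2r+1)\rho^{r-1}\le C\rho^{2r/3}$. The bound on $h_r=u_{r-1}-u_r$ follows. ∎

## Appendix B. Unbalanced Trees

Lemmas 7 and 8 hold for weighted samples, with the same proofs.

### B.1. Proof of Lemma 5

For a finite set $A\subset J$, define
$$\Phi(A)=\sum_{i=0}^{|A|}\big(\text{fraction of the $i$-element subsets of $A$ that lie in }\mathcal B\big).$$
Then $\Phi(A)\ge1$ if $A\in\mathcal B$. If $A'$ is a uniformly random subset of $A$ of a given size, then $\mathbb E\Phi(A')\le\Phi(A)$.

If $\nu_b\supset J$, let $\Psi(\nu)$ be the value of $\Phi$ on the part of the $(b,\kappa)$-table of $\nu$ that lies in $J$. Otherwise set $\Psi(\nu)=0$. At the root, $\mathbb E\Psi\le(n+1)p_0$.

Fix a box $\nu$ and a split into $\nu^-$ and $\nu^+$. Let $\mathcal G_\nu\supset\mathcal F_\nu$ be generated by $\mathcal F_\nu^0$ and all the block tables of $\nu$. The counts $\#\nu^\pm$ are $\mathcal G_\nu$-measurable. By Assumption 2, given $\mathcal G_\nu$, the entries of the block tables are assigned to the observations of their class by independent uniform bijections.

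If the split is inside block $b$, then $\Psi(\nu^\pm)$ equals either $\Psi(\nu)$ or zero. If it is outside $b$, then the $(b,\kappa)$-table of each child is a uniformly random subset of the parent's. Given its size, the part in $J$ is also uniformly random. In both cases,
$$\mathbb E\big[\#\nu^-\,\Psi(\nu^-)+\#\nu^+\,\Psi(\nu^+)\,\big|\,\mathcal G_\nu\big]\le\#\nu\,\Psi(\nu).$$

By Lemma 8, the event that the tree follows a given path to $\nu$ and then makes this split lies in $\mathcal G_\nu$. Multiply by its indicator, take expectations, and sum over paths and splits. This shows that
$$W_j=\sum_{\nu\text{ at depth }j}\frac{\#\nu}n\,\Psi(\nu)$$
has $\mathbb EW_j\le\mathbb EW_0\le(n+1)p_0$. A node as in the lemma at depth $j$ forces $W_j\ge1/n$. Markov's inequality and a union bound over $j<n$ finish the proof. ∎

### B.2. Proof of Lemma 6

For $i\ge0$, let group $i$ consist of the indices $j$ with $2^ick\le v_{j+1}<2^{i+1}ck$, and let $R_i$ be its size. The spacing condition gives $R_i\le1+\min\{2^i,1/(c\alpha)\}$. A nonempty group has $2^i\le n/(ck)$. Hence $R_i\le C\min\{2^i,e^\Gamma\}$.

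Within group $i$, the differences $1/v_{j+1}-1/v_j$ telescope to at most $2^{-i}/(ck)$. By Cauchy–Schwarz, the group contributes at most $\sqrt{R_i2^{-i}/(ck)}$ to the first sum. It contributes at most $R_i2^{-i}/(ck)$ to the second. Both claims follow from $\sum_i\min\{1,2^{-i}e^\Gamma\}^{1/2}\le C\Gamma$, which holds because $\Gamma\ge\log2$. ∎

### B.3. Proof of Theorem 3

For a class $\kappa=(z,w)$, write $w_\kappa=w$, and let $P_\kappa$ be the law with density $g_z$. Let $N_\kappa(\nu)$ be the unweighted number of its observations in $\nu$, and let $N_\kappa$ be their total number. Define
$$v(\nu)=n\lambda(\nu),\qquad D_\kappa(\nu)=N_\kappa(\nu)-N_\kappa P_\kappa(\nu),\qquad\sigma_\kappa=\sqrt{N_\kappa/n}+\varepsilon.$$
By (3), $N_\kappa/n\le4\cdot2^{-w_\kappa}$. Also $\sum_\kappa w_\kappa\le K\bar w^2$. Since we may take $c_0\le1$, these give $\sum_\kappa w_\kappa\sigma_\kappa\le C$.

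*Step 1: single splits.* Let $\nu'$ be a child of $\nu$, created by a split in block $b$. By Assumption 2, $p_\kappa=P_\kappa(\nu')/P_\kappa(\nu)$ depends only on $\nu'_b$ and $\nu_b$. Put $e_\kappa(\nu')=N_\kappa(\nu')-p_\kappa N_\kappa(\nu)$.

There are at most $ndG^{4q}$ choices of a nonempty class, a block, and two nested grid boxes in that block. For each, apply Lemma 5 to the family of samples that violate Bernstein's inequality at level $2e^{-Cq\ell}$. With probability at least $1-\delta/8$, all splits and classes satisfy
$$|e_\kappa(\nu')|\le C\Big(\sqrt{N_\kappa(\nu)\,p_\kappa(1-p_\kappa)\,q\ell}+q\ell\Big).\tag{10}$$

*Step 2: induction on depth.* We claim that (10) implies
$$|D_\kappa(\nu)|\le C_1\varepsilon\,\sigma_\kappa\,v(\nu)\tag{11}$$
for all nodes and classes. We choose $C_1\ge\zeta$ first, and then choose $c_0$ small in terms of $C_1$. The other constants in this step depend on neither.

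At any node where (11) holds for all classes, Assumption 1 and $\sum_\kappa w_\kappa N_\kappa=n$ give
$$N_\kappa(\nu)\le C_1\sigma_\kappa^2\,v(\nu),\qquad\frac{v(\nu)}{2\zeta}\le\#\nu\le2\zeta v(\nu).\tag{12}$$

At the root, $D_\kappa=0$. Let $\nu_0,\dots,\nu_s$ be a path of the tree, assume (11) at $\nu_0,\dots,\nu_{s-1}$, and write $v_j=v(\nu_j)$. Let $\nu'$ be either child of $\nu_j$, where $j<s$. Put $v'=v(\nu')$ and $\theta=v'/v_j$. Since $p_\kappa\le\zeta^2\theta$ and $1-p_\kappa\le\zeta^2(1-\theta)$, (10) and (12) give
$$|e_\kappa(\nu')|\le C\Big(\sigma_\kappa\sqrt{C_1v'(1-\theta)\,q\ell}+q\ell\Big).\tag{13}$$
Summing over classes,
$$\#\nu'\le\zeta^2\theta\,\#\nu_j+\sum_\kappa w_\kappa|e_\kappa(\nu')|\le Cv'+C(C_1+\bar w^2)\,q\ell.$$
Because $q\ell=k\varepsilon^2/\Gamma^2$, the last term is at most $k/2\le\#\nu'/2$ when $c_0$ is small. By validity and (12), $v'\ge c\max\{k,\alpha v_j\}$. This holds for both children, so Lemma 6 applies to $v_0,\dots,v_s$.

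Now $D_\kappa(\nu_{j+1})=p_\kappa D_\kappa(\nu_j)+e_\kappa(\nu_{j+1})$. Iterating this identity and using (13) and Lemma 6, we get
$$\begin{aligned}|D_\kappa(\nu_s)|&\le\sum_{j<s}\frac{P_\kappa(\nu_s)}{P_\kappa(\nu_{j+1})}\,|e_\kappa(\nu_{j+1})|\\&\le Cv_s\sum_{j<s}\left(\sigma_\kappa\sqrt{C_1q\ell}\,\sqrt{\frac1{v_{j+1}}-\frac1{v_j}}+\frac{q\ell}{v_{j+1}}\right)\\&\le Cv_s\big(\sqrt{C_1}\,\sigma_\kappa\varepsilon+\varepsilon^2\big)\le C\sqrt{C_1}\,\varepsilon\sigma_\kappa v_s.\end{aligned}$$
Taking $C_1\ge C^2$ closes the induction. Thus (11) and (12) hold at all nodes.

*Step 3: node averages.* Fix a node $\nu$. Let $y_z=\mathbb E[Y\mid X\in\nu,Z=z]$ and $\hat\pi_z=n^{-1}\sum_{Z_i=z}w_i$. Since $\sum_z\mathbb P(Z=z)(y_z-Y^*_\nu)\int_\nu g_z=0$, we have
$$\begin{aligned}\#\nu\,(\bar Y_\nu-Y^*_\nu)={}&\sum_{X_i\in\nu}w_i\big(Y_i-\eta(X_i,Z_i)\big)+\sum_{X_i\in\nu}w_i\big(\eta(X_i,Z_i)-y_{Z_i}\big)\\&+\sum_{\kappa=(z,w)}w\,(y_z-Y^*_\nu)D_\kappa(\nu)+n\sum_z\big(\hat\pi_z-\mathbb P(Z=z)\big)(y_z-Y^*_\nu)\int_\nu g_z.\end{aligned}$$

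With probability at least $1-\delta/4$, each of the first two sums is bounded in absolute value, at all nodes, by
$$CM\sqrt{q\ell}\,\sum_\kappa w_\kappa\sqrt{N_\kappa(\nu)}.$$
For the first sum, this is Hoeffding's inequality given the seed and all the $(X_i,Z_i)$. For the second, Assumption 2 implies that $\eta(x,z)$ depends only on $x_{b_1}$ and that $y_z$ is its conditional mean over $\nu_{b_1}$. We can therefore combine Hoeffding's inequality with Lemma 5, as in Step 1. By (12), the displayed bound is at most $CM\sqrt{q\ell\,v(\nu)}$.

The third sum is at most $CM\varepsilon v(\nu)$ in absolute value, by (11). For the fourth, (3) gives $\sum_iw_i^2\le Cn$. So with probability at least $1-\delta/8$, all $|\hat\pi_z-\mathbb P(Z=z)|$ are at most $C\sqrt{\ell/n}$. The fourth sum is then also at most $CM\varepsilon v(\nu)$ in absolute value.

Dividing by $\#\nu\ge\max\{k,v(\nu)/(2\zeta)\}$ proves the theorem. ∎

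### B.4. Proof of Corollary 4

Bootstrap weights satisfy $\mathbb E2^{w_1}=(1+1/n)^n\le e$ and $\mathbb E4^{w_1}\le e^3$. They also satisfy $\mathbb E2^{w_1+w_2}=(1+2/n)^n\le(\mathbb E2^{w_1})^2$. By Chebyshev's inequality, (3) holds with probability at least $1-C/n$.

Under (3), $\bar w\le\log_2(4n)$. The assumed lower bound on $k$ then lets us apply Theorem 3 conditionally on the weights, with $\delta=1/n$. Each tree thus violates the bound $CM\varepsilon$ with probability at most $C/n$. By Markov's inequality, the fraction of such trees is at most $n^{-1/2}$ with probability at least $1-C/\sqrt n$. They contribute at most $2Mn^{-1/2}\le CM\varepsilon$ to $|H-H^*|$. ∎

## Appendix C. Lower Bounds

In both constructions, a *peel* on a feature splits off the $k$ observations of the current node that have the smallest values of that feature. For features not yet consulted, these sets are independent, uniformly random $k$-subsets of the node.

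### C.1. Proof of Theorem 11

Let $R=\lfloor\min\{1/\alpha,\,n/(2k)\}\rfloor$. Then $R\ge\max\{2,e^\Gamma/4\}$, so $\log R\ge\Gamma/3$. Using feature 1, halve the current node until its size lies in $[2Rk,4Rk]$. Then split off a child with exactly $Rk$ observations and move to it. All these splits are valid.

For $j=R,\dots,2$, the current node has $jk$ observations. Call their mean response $\bar Y_j$. If $|\bar Y_j|>1/2$, stop, since the conclusion already holds. Otherwise consult $\lfloor d/n\rfloor\ge\sqrt d/2$ new features, and make the peel that removes the smallest sum of responses. This tree is marginal. It is valid because $1/j\ge\alpha$.

Put $\theta=c'\sqrt{\log(d)/k}$ for a small constant $c'\le1/8$. Let $m=jk$, and let $p\in[1/4,3/4]$ be the proportion of positive responses in the node. For an integer $i$ with $i/k\in[p-\theta,\,p-\theta/2]$, the probability that a peel contains exactly $i$ positive responses is
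$$\binom ki\binom{m-k}{pm-i}\Big/\binom m{pm}\ \ge\ ck^{-1/2}e^{-Ck\theta^2}.$$
This follows from Stirling's formula, since all three proportions lie in $[1/8,7/8]$, together with the bound $(p'-p)^2/(p(1-p))$ on the binary relative entropy.

For large $n$ there are at least $\sqrt k$ such integers $i$. If $c'$ is small enough, a given peel therefore has mean response at most $\bar Y_j-\theta$ with probability at least $d^{-1/4}$. Every step finds such a peel, except with probability at most $n\exp(-d^{1/4}/2)\to0$.

On this event, $\bar Y_{j-1}\ge\bar Y_j+\theta/(j-1)$ at each step. If the procedure does not stop early, then $\bar Y_1-\bar Y_R\ge\theta\log R$. One of these two node means has absolute value at least $\theta\Gamma/6$. A node mean is a weighted average of leaf means, so some leaf mean is at least as large in absolute value. ∎

### C.2. Proof of Proposition 12

With probability tending to one, the slab $S=\{x:x_1\le3k/n\}$ contains between $k$ and $2k$ observations of each sign. Start at the root. While the current node contains a negative observation of $S$, consult $\lfloor d/(4k)\rfloor$ new features, and make a peel that removes a negative observation of $S$ and no positive one.

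There are at most $2k$ steps, so the node size always satisfies $m\ge n-2k^2\ge0.98\,n$. A given new feature provides a suitable peel with probability at least
$$\frac km\Big(1-\frac{2k(k-1)}{m-1}\Big)\ge\frac k{2n}.$$
All steps therefore succeed, except with probability at most $2ke^{-n/16}$.

Finally, split at $x_1=3k/n$. Both children have at least $k$ observations, and every response in the child inside $S$ equals $1$. ∎
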